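\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\disp}{\operatorname{disp}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bex}{\mathcal{B}_{\rm ex}}
\newcommand{\Bper}{\mathcal{B}_{\rm per}}
\newcommand{\e}{\mathrm{e}}

\title{The Delta Cover Bound for the Minimal Dispersion\\
via One-Point Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a class of measurable test sets in the unit cube has a finite
$\delta$-cover $\Gamma$. A theorem of Rudolf provides $n$ points which meet
every test set of volume larger than $\frac{\log|\Gamma|}{n}+\delta$. We prove
it by adding one point at a time so that a single weighted sum never increases.
The proof uses no independent sampling, no union bound and no separation of
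large from small sets. For a fixed cover it yields one sequence which satisfies
the bound for all $n$. We also recover Rudolf's estimates for axis-parallel
boxes in dimension $d$, on the cube for $n>2d$ and on the torus for $n\ge2$, by
counting boxes on a uniform grid.
\end{abstract}

\section{Introduction and Main Results}

Let $\B$ be a class of measurable subsets of $[0,1]^d$, called test sets, and
write $\lambda_d$ for the Lebesgue measure. Following Rote and Tichy
\cite{RoTi96}, the \emph{dispersion} of a finite set $P\subset[0,1]^d$ is
\[
 \disp(P,\B):=\sup\{\lambda_d(B)\mid B\in\B,\ B\cap P=\emptyset\},
\]
with $\sup\emptyset:=0$. The \emph{minimal dispersion} $\disp_\B(n,d)$ is its
infimum over all $P$ with $n$ elements. The standard examples are the class
$\Bex$ of boxes $\prod_{k=1}^d[x_k,y_k)$ with $0\le x_k<y_k\le1$, and the class
$\Bper$ of periodic boxes. The $k$th side of a periodic box is determined by
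$x_k,y_k\in[0,1]$. It equals $(x_k,y_k)$ if $x_k<y_k$, and
$[0,1]\setminus[y_k,x_k]$ otherwise.

A finite family $\Gamma\subseteq\B$ is a \emph{$\delta$-cover} of $\B$ if each
$B\in\B$ lies between two members, $L_B\subseteq B\subseteq U_B$, with
$\lambda_d(U_B\setminus L_B)\le\delta$. Rudolf \cite[Theorem~1]{Ru18} showed
that in this case
\begin{equation}\label{eq:main}
 \disp_\B(n,d)\le\frac{\log|\Gamma|}{n}+\delta,
\end{equation}
where $\log$ is the natural logarithm. Our purpose is to simplify the proof of
\eqref{eq:main}.

We first recall the known arguments. Rudolf's proof is probabilistic. The most
economical version we know is Litvak's proof of \cite[Lemma~2.3]{Li21}. One
fixes a threshold $c$, keeps the members of $\Gamma$ with volume above $c$, and
draws $n$ independent uniform points. By independence and the union bound, the
probability of missing one of these members is less than $|\Gamma|\e^{-cn}$.
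Finally $c$ and $n$ are matched so that this quantity is at most one. Arman and
Litvak \cite[Lemma~3.3]{ArLi24} add a second, deterministic phase and obtain
better estimates for boxes. The sampling can also be replaced by the greedy
method of Johnson, Lov\'asz and Stein \cite{Jo74,Lo75,St74}, applied to the
same subfamily of large sets. All these arguments count the unmet sets above a
threshold, and the threshold depends on $n$.

We dispense with the threshold. After $n$ points have been placed, every unmet
set $A\in\Gamma$ gets the weight $\e^{n\lambda_d(A)}$. Averaging over the
position of the next point shows that the total weight can be kept at or below
its initial value $|\Gamma|$. Then no single weight exceeds $|\Gamma|$, and
this is \eqref{eq:main}.

As noted in \cite[Remark~1]{Ru18}, the sets $U_B$ play no role. For
$\delta\ge0$ we therefore call a finite nonempty family $\Gamma$ of measurable
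subsets of $[0,1]^d$ an \emph{inner $\delta$-cover} of $\B$ if each $B\in\B$
contains some $L_B\in\Gamma$ with $\lambda_d(B)\le\lambda_d(L_B)+\delta$. Every
$\delta$-cover of a nonempty class has this property.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an inner $\delta$-cover of $\B$. Then there are distinct points
$z_1,z_2,\ldots\in[0,1]^d$ such that
\[
 \disp(\{z_1,\dots,z_n\},\B)\le\frac{\log|\Gamma|}{n}+\delta
 \qquad\text{for all } n\ge1.
\]
In particular, \eqref{eq:main} holds for all $n$ and $d$.
\end{theorem}

The technique of steering a sequence of choices by a sum of exponential weights
is classical. It goes back to Erd\H{o}s and Selfridge \cite{ErSe73} and
underlies the method of conditional expectations, see \cite{AlSp16}. For the
star-discrepancy, derandomization was combined with $\delta$-covers by Doerr,
Gnewuch and Srivastav \cite{DoGnSr05}. Our contribution is the observation that
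the threshold disappears if each weight grows at a rate equal to the volume of
its own set. We have not seen this proof of \eqref{eq:main} elsewhere.

In \cite{Ru18} the estimate \eqref{eq:main} is applied to $\Bex$ through
Gnewuch's bounds on bracketing numbers \cite{Gn08}, and to $\Bper$ through a
two-sided cover whose construction has four cases. Rounding boxes inwards to
the grid of mesh $1/n$ is enough for both.

\begin{corollary}\label{cor:ex}
If $n>2d$, then
\[
 \disp_{\Bex}(n,d)\le\frac{4d}{n}\log\Big(\frac{3n}{d}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:per}
If $n\ge2$, then
\[
 \disp_{\Bper}(n,d)\le\frac{2d}{n}\log(\e n).
\]
\end{corollary}

These imply the bounds $\frac{4d}{n}\log(\frac{9n}{d})$ and
$\frac{4d}{n}\log(2n)$ stated in \cite[Corollaries~1 and~2]{Ru18}. We include
them for their self-contained proofs and claim no new record. For large $n/d$
the route through \cite{Gn08} gives a better constant on the cube, and
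estimates of better order are in \cite{Li21,LiLi22,ArLi24}. For the cube,
Wengiel \cite{We26} has recently determined the number of points needed for
dispersion $\varepsilon\le1/4$, with $d\ge2$, up to a factor $O(\log d)$.

Section~\ref{sec:proofs} contains the proofs, none of which relies on a cited
result.

\section{Auxiliary Results, Proofs and Remarks}\label{sec:proofs}

Let $\Gamma$ be a finite family of measurable subsets of $[0,1]^d$. For a
finite set $P\subset[0,1]^d$ put
\[
 W(P):=\sum_{A\in\Gamma,\ A\cap P=\emptyset}\e^{|P|\lambda_d(A)}.
\]

\begin{lemma}\label{lem:step}
For every finite $P\subset[0,1]^d$ there is a point $z\in[0,1]^d\setminus P$
with $W(P\cup\{z\})\le W(P)$.
\end{lemma}

\begin{proof}
Adding a new point $z$ removes the term of $A$ if $z\in A$, and multiplies it
by $\e^{\lambda_d(A)}$ otherwise. Since $(1-t)\e^t\le1$,
\[
 \int_{[0,1]^d\setminus P}W(P\cup\{z\})\,\mathrm{d}z
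 =\sum_{A\in\Gamma,\ A\cap P=\emptyset}
   \e^{|P|\lambda_d(A)}\,\big(1-\lambda_d(A)\big)\e^{\lambda_d(A)}
 \le W(P).
\]
The domain of integration has measure one, so the integrand is at most $W(P)$
at some point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Starting from $W(\emptyset)=|\Gamma|$, the lemma gives distinct points
$z_1,z_2,\dots$ with $W(\{z_1,\dots,z_n\})\le|\Gamma|$ for all $n$. If $B\in\B$
contains none of $z_1,\dots,z_n$, then neither does $L_B$, and so
\begin{equation}\label{eq:term}
 \e^{n(\lambda_d(B)-\delta)}\le\e^{n\lambda_d(L_B)}
 \le W(\{z_1,\dots,z_n\})\le|\Gamma|.
\end{equation}
Taking logarithms finishes the proof.
\end{proof}

\begin{remark}
The same sum also handles random points, which are discussed in
\cite[Remark~2]{Ru18}. Let $P$ consist of $n$ independent uniform points and
let $\alpha\in(0,1)$. Applying the integral estimate $n$ times gives
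$\mathbb{E}\,W(P)\le|\Gamma|$. By Markov's inequality, $W(P)\le|\Gamma|/\alpha$
with probability at least $1-\alpha$. If $\Gamma$ is an inner $\delta$-cover of
$\B$, then on this event the first two inequalities in \eqref{eq:term} give
\[
 \disp(P,\B)\le\frac{\log(|\Gamma|/\alpha)}{n}+\delta.
\]
\end{remark}

We turn to boxes. Fix $n$ and call the intervals $(\frac{i-1}{n},\frac in)$,
$i=1,\dots,n$, \emph{cells}. For $I\subseteq[0,1]$ let $I^-$ be the union of
the cells contained in $I$. For $B=\prod_{k=1}^dI_k$ put
$B^-:=\prod_{k=1}^dI_k^-$, so that $B^-\subseteq B$.

\begin{lemma}\label{lem:grid}
Every $B\in\Bex\cup\Bper$ satisfies $\lambda_d(B\setminus B^-)\le2d/n$.
\end{lemma}

\begin{proof}
Let $I_k$ be the $k$th side of $B$. A cell containing neither $x_k$ nor $y_k$
is contained in $I_k$ or disjoint from it. There are at most two other cells,
hence $\lambda_1(I_k\setminus I_k^-)\le2/n$. Each point of $B\setminus B^-$
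has, for some $k$, its $k$th coordinate in $I_k\setminus I_k^-$. Summing over
$k$ gives the claim.
\end{proof}

For the cube we use that most sides of a box of large volume are almost all of
$[0,1]$. This idea is taken from earlier work, see \cite{So18,UlVy18} and
especially \cite[Proposition~3.4]{Li21}. Inner grid boxes are also counted in
\cite{We26}.

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Put $s:=n/(2d)>1$. By Lemma~\ref{lem:grid},
\[
 \Gamma:=\{\emptyset\}\cup\{B^-\mid B\in\Bex,\ \lambda_d(B)>1/s\}
\]
is an inner $(1/s)$-cover of $\Bex$. Let $B=\prod_{k=1}^d[x_k,y_k)$ have volume
larger than $1/s$. The set $B^-$ is determined by the $2d$ nonnegative integers
$\lceil nx_k\rceil$ and $\lceil n(1-y_k)\rceil$, which count the cells omitted
on the left and on the right. Since $1-t\le\log(1/t)$ for $t>0$, their sum is
at most
\[
 2d+n\sum_{k=1}^d\big(1-(y_k-x_k)\big)
 \le 2d+n\log\frac1{\lambda_d(B)}\le 2d\,(1+s\log s)=:M.
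\]
The number of $2d$-tuples of nonnegative integers with sum at most $M$ is
\[
 \binom{\lfloor M\rfloor+2d}{2d}
 \le\big(\e\,(2+s\log s)\big)^{2d}\le(2\e s^2)^{2d}.
\]
Here we used $\binom{m}{r}\le(\e m/r)^r$ and $2+s\log s\le2+s(s-1)\le2s^2$.
Thus $|\Gamma|\le1+(2\e s^2)^{2d}\le(7s^2)^{2d}$. As $7\e<36$,
Theorem~\ref{thm:main} yields
\[
 \disp_{\Bex}(n,d)\le\frac{2d}{n}\log(7\e s^2)
 \le\frac{4d}{n}\log(6s)=\frac{4d}{n}\log\Big(\frac{3n}{d}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:per}]
By Lemma~\ref{lem:grid}, the family $\Gamma:=\{B^-\mid B\in\Bper\}$ is an inner
$(2d/n)$-cover of $\Bper$. The cells inside a side of a periodic box are
cyclically consecutive. Such a run is empty, or consists of all cells, or is
determined by its first cell and a length in $\{1,\dots,n-1\}$. This leaves at
most $2+n(n-1)\le n^2$ possibilities for each side. Hence $|\Gamma|\le n^{2d}$,
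and Theorem~\ref{thm:main} gives the bound $\frac{2d}{n}(\log n+1)$.
\end{proof}

\section{Conclusion}

The estimate \eqref{eq:main}, with its exact constant, follows by induction
from two facts: $(1-t)\e^t\le1$, and a function is somewhere at most its mean.
The union bound proof is already short, so the saving lies in the ingredients
rather than in the number of lines. One weighted sum takes the place of the
independent sample, the subfamily of large sets, the union bound and the choice
of a threshold. Since no step refers to the final number of points, one
sequence serves all $n$ for a given cover.

The covers in the two corollaries depend on $n$, so we do not claim that the
point sets obtained there are nested. Nor do we claim an efficient
construction, since for boxes the sum $W$ can have exponentially many terms in
$d$.

\end{document}
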